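# Causal Imitation by Random Masking Under Context-Specific Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an ordinary causal diagram, an expert who can be imitated at all can be imitated by discarding a fixed set of sensors and applying behavioral cloning to the rest. We ask what replaces this recipe under context-specific independence (CSI), when the imitator may clone through any deterministic or random encoder with finitely many outputs. We prove that, in every labeled DAG, if some encoder works then so does a missing-at-random mask. When the imitator sees the context variables, such a mask exists if and only if a linear program built from d-separation tests is feasible. No assumption on the causes of the contexts is needed. If the CSIs also come from decision trees, we obtain a complete graphical criterion for imitability itself, and a deterministic mask suffices. Finally, we exhibit an instance in which cloning succeeds only if the imitator randomizes what it ignores, and an imitable instance in which no fixed encoder works.

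## 1 Introduction

Behavioral cloning fits the distribution of an expert's action given the imitator's inputs. Under unobserved confounding, the choice of inputs decides whether it works. Zhang, Kumor and Bareinboim [18] showed that the reward distribution is imitable in a DAG exactly when some set of sensors is π-backdoor admissible, and that cloning on this set then imitates it. A sequential version appears in [7]. Practitioners also preprocess inputs in richer ways, including learned codes and random masks [4, 11]. By [18], such preprocessing does not enlarge the class of single-action DAGs in which imitation is guaranteed.

Jamshidi, Akbari and Kiyavash [6] added CSI relations [2, 13] to this setting. They proved that deciding imitability becomes NP-hard. They gave a complete criterion when context variables are caused only by other context variables, with a policy that reads the whole context. For the general case they gave a sound search that branches on one context variable at a time. Sufficient conditions for identification under CSIs appear in [15, 16], and adjustment for representations of covariates is studied in [3]. To our knowledge, the following question has not been asked.

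*Under CSIs, when does some preprocessing of the sensors make cloning correct, and must that preprocessing ever be random?*

Consider a driver whose action $X$ responds to glare $U_0$, while the reward $Y$ depends on road grip $U_k$. The imitator sees only warning lights $C_1,\dots,C_k$, which have overlapping latent causes (Figure 1). Conditioning on all the lights opens a path from $X$ to $Y$, and ignoring any one light closes it. But the lights also determine whether grip matters, so a light can be ignored only when the others settle this. Ignoring a binary light pools two contexts, and the pools must fit together. Correct cloning turns out to require a perfect matching.

$$X\leftarrow U_0\rightarrow C_1\leftarrow U_1\rightarrow C_2\leftarrow\cdots\rightarrow C_k\leftarrow U_k\rightarrow Y$$

*Figure 1: Endogenous contexts. The $U_i$ are latent. $X$ and every $C_i$ are also parents of $Y$.*

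Section 2 fixes notation. Section 3 reduces arbitrary encoders to masks and derives a complete graphical test for cloning with visible contexts. Section 4 characterizes imitability for a class of CSIs that includes decision trees and the case solved in [6]. Section 5 separates deterministic cloning, random cloning and imitability. Proofs are in Appendix A.

## 2 Preliminaries

Every variable $V$ has a finite domain $\mathcal D_V$ with at least two values. Latent variables are vertices of the DAG $\mathcal G$, and exogenous noises are independent. The sets $\mathbf{An}(\cdot)$ and $\mathbf{De}(\cdot)$ include their arguments, and $\mathcal G_{\underline X}$ is $\mathcal G$ without the edges out of $X$.

A *pattern* $\sigma$ is an assignment to a set $\operatorname{dom}\sigma$ of variables. We write $\sigma\subseteq\mathbf z$ if $\mathbf z$ extends $\sigma$, and call the set of extensions of $\sigma$ a *subcube*. A *fractional partition* of a set is a family of subsets with nonnegative weights such that every point receives total weight one. It is a *partition* if all weights are 0 or 1.

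In a labeled DAG (LDAG) $\mathcal G^{\mathcal L}$, a label of $W\to V$ is a pattern on $\mathbf{Pa}(V)\setminus\{W\}$ under which the mechanism of $V$ ignores $W$. Variables that occur in labels are *context variables*, and $\mathbf C$ denotes their set. Two configurations of $\mathbf{Pa}(V)$ are *adjacent* if they differ only in some $W$ and extend a label of $W\to V$. The classes generated by adjacency are the *rows* of $V$. A *model* assigns a distribution $\theta_r$ on $\mathcal D_V$ to each row $r$ of each $V$. We do not assume positivity.

For a pattern $\tau$ on $\mathbf C$, the graph $\mathcal G(\tau)$ omits $W\to V$ if changing $W$ alone never changes the row of a configuration consistent with $\tau$. This is the usual context-specific DAG, with implied labels taken into account.

The action $X$ is observed and the reward $Y\in\mathbf{De}(X)$ is latent. The *sensors* $\mathbf Z=\mathbf{Pa}^\Pi$ are a set of observed non-descendants of $X$, and a policy is a kernel $\pi(x\mid\mathbf z)$. As in [6], $P(y)$ is *imitable* if a policy determined by the observational distribution satisfies $P(y\mid do(\pi))=P(y)$ in every model.

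## 3 Clonability

An *encoder* is a kernel $q(t\mid\mathbf z)$ into a finite set. The imitator applies it to the demonstrations, learns $P(x\mid T=t)$, and applies it again when acting. The resulting policy is

$$\pi_q(x\mid\mathbf z)=\sum_t q(t\mid\mathbf z)\,P(x\mid T=t).$$

**Definition 3.1 (Clonability).** $P(y)$ is *clonable* if there is an encoder $q$ with $P(y\mid do(\pi_q))=P(y)$ in every model. It is *deterministically clonable* if $T$ can be taken to be a function of $\mathbf Z$.

**Definition 3.2 (Admissible pattern).** A pattern $\sigma$ on $\mathbf Z$ is *admissible* if, for all $y$ and every model with $P(\sigma)>0$,
$$\sum_xP(x\mid\sigma)P(y\mid do(x),\sigma)=P(y\mid\sigma).$$

A fractional partition $(w_\sigma)$ of $\mathcal D_{\mathbf Z}$ into patterns defines a *mask*: on input $\mathbf z$, reveal only $\sigma\subseteq\mathbf z$, with probability $w_\sigma$. This probability does not depend on the hidden values, so they are missing at random in the sense of Rubin [14]. The description of such mechanisms by fractional partitions is known from the theory of coarsening at random [5]. Cloning through the mask gives

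$$\pi(x\mid\mathbf z)=\sum_{\sigma\subseteq\mathbf z}w_\sigma P(x\mid\sigma).\tag{1}$$

A general encoder can merge unrelated inputs, add noise, or try to offset the bias of one code against that of another. None of this helps.

**Theorem 3.3.** *In any LDAG, $P(y)$ is clonable if and only if $\mathcal D_{\mathbf Z}$ has a fractional partition into admissible patterns. It is deterministically clonable if and only if $\mathcal D_{\mathbf Z}$ has a partition into admissible patterns.*

The theorem allows context variables that are latent or descend from the action. Admissibility is a polynomial identity in $\theta$, so clonability is decidable.

### 3.1 Clonability with Visible Contexts

For the rest of the main text we assume $\mathbf C\subseteq\mathbf Z$. Context variables may have arbitrary parents, including latent ones.

**Definition 3.4 (Backdoor pattern).** A pattern $\tau$ on $\mathbf C$ is a *backdoor pattern*, with witness $\mathbf S_\tau\subseteq\mathbf Z\setminus\mathbf C$, if either $Y\notin\mathbf{De}(X)$ in $\mathcal G(\tau)$, or
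$$X\perp Y\mid\operatorname{dom}\tau\cup\mathbf S_\tau\quad\text{in }\mathcal G(\tau)_{\underline X}.$$

The second alternative is the separation condition used in [6, Section 4]. It becomes complete once patterns may be combined fractionally.

**Theorem 3.5.** *Let $\mathbf C\subseteq\mathbf Z$. Then $P(y)$ is clonable if and only if $\mathcal D_{\mathbf C}$ has a fractional partition into backdoor patterns. It is deterministically clonable if and only if $\mathcal D_{\mathbf C}$ has a partition into backdoor patterns.*

Algorithm 1 is therefore sound and complete for clonability.

> **Algorithm 1: Cloning through a mask**
>
> 1. For each pattern $\tau$ on $\mathbf C$, test Definition 3.4 and find a witness by the constrained separator algorithm of [17].
> 2. Find weights $w_\tau\ge0$ on the backdoor patterns with $\sum_{\tau\subseteq\mathbf c}w_\tau=1$ for all $\mathbf c\in\mathcal D_{\mathbf C}$.
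> 3. If there are none, return FAIL.
> 4. Return $\pi(x\mid\mathbf z)=\sum_{\tau\subseteq\mathbf z}w_\tau P(x\mid\tau,(\mathbf z)_{\mathbf S_\tau})$.

The linear program has $|\mathcal D_{\mathbf C}|$ equations and at most $|\mathcal D_{\mathbf C}|^{\log_23}$ unknowns. It does not depend on the domains of the other variables.

## 4 Imitability Under Tree-Like CSIs

We now turn from cloning to arbitrary policies. Let $\mathbf C_0$ be the set of context variables all of whose ancestors are context variables.

**Definition 4.1 (Tree-like LDAG).** An LDAG is *tree-like* if, for every row and every value $\mathbf c_0$ of $\mathbf C_0$, the configurations of the row consistent with $\mathbf c_0$ form a subcube or the empty set.

This covers:

- conditional probability tables given by decision trees [2], whose rows are the leaves;
- every LDAG in which the edges out of $\mathbf C\setminus\mathbf C_0$ are unlabeled;
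- in particular, the case $\mathbf{Pa}(\mathbf C)\subseteq\mathbf C$ of [6], where $\mathbf C_0=\mathbf C$.

For a complete context $\mathbf c$, let
$$\mathbf Z_{\mathbf c}=\mathbf Z\cap\mathbf{An}_{\mathcal G(\mathbf c)}(\{X,Y\}\cup\mathbf C_0).$$
Context-specific ancestral sets of this kind underlie the self-supporting instantiations of [10]. The set $\mathbf Z_{\mathbf c}$ may omit context variables, which matters when they are colliders.

**Theorem 4.2.** *Let the LDAG be tree-like, with $\mathbf C\subseteq\mathbf Z$, and let every variable outside $\mathbf Z\cup\{X,Y\}$ have at least three values. The following are equivalent.*

- *(a) $P(y)$ is imitable.*
- *(b) Every strictly positive model has an imitating policy, which may depend on the whole model.*
- *(c) For every $\mathbf c\in\mathcal D_{\mathbf C}$, either $Y\notin\mathbf{De}(X)$ in $\mathcal G(\mathbf c)$, or $X\perp Y\mid\mathbf Z_{\mathbf c}$ in $\mathcal G(\mathbf c)_{\underline X}$.*
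- *(d) Cloning through the deterministic encoder that reveals $\mathbf Z_{\mathbf c}$ in context $\mathbf c$ imitates $P(y)$ in every model.*

The assumption of three values is used only for the necessity of (c). It costs nothing when the domains of those variables are left unspecified.

For decision trees, the theorem makes imitability coNP-complete. A context violating (c) certifies non-imitability. Hardness follows from the 3-SAT reduction of [6], with the Boolean variables taken as root sensors.

## 5 Separating Examples

Fix a nonempty set $K\subseteq\mathcal D_{C_1}\times\dots\times\mathcal D_{C_k}$. Form the LDAG $\mathcal G_K$ from Figure 1 by adding a binary root $E$ with $E\to Y$. The sensors are $E,C_1,\dots,C_k$. The labels are:

- $E=1$ on each edge $C_i\to Y$;
- $\mathbf c$ on $E\to Y$, for each $\mathbf c\in K$;
- $(E=0,\mathbf c)$ on $U_k\to Y$, for each $\mathbf c\notin K$.

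Thus $Y$ uses one mechanism, depending on $(X,U_k)$, whenever $E=1$ or $\mathbf c\in K$. Elsewhere it ignores $U_k$. A *line in direction $j$* is a subcube that fixes every $C_i$ except $C_j$.

**Proposition 5.1.** *In $\mathcal G_K$, $P(y)$ is clonable if and only if $K$ has a fractional partition into lines. It is deterministically clonable if and only if $K$ has a partition into lines.*

For binary contexts, lines are edges of the hypercube. Since the hypercube is bipartite, both conditions say that $K$ has a perfect matching.

The hexagon $K=\{0,1\}^3\setminus\{000,111\}$ has one. Branching on one variable at a time, as in [6, Algorithm 2], cannot find it, because fixing any $C_i$ leaves three points.

For $K=\{01,10,11\}$, every context extends a backdoor pattern, yet $P(y)$ is not imitable. To see this, take $E=0$, fair bits $U_i$, $C_i=U_{i-1}\oplus U_i$ and $X=U_0$. Let $Y=X\oplus U_2$ on $K$, and let $Y$ be a fair bit otherwise. The expert has $P(Y=1)=5/8$, while every policy gives $1/2$. So outside the tree-like class, finding a backdoor pattern for each context separately is not enough.

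**Theorem 5.2.** *There is an LDAG with six context variables, all sensors, in which $P(y)$ is clonable but not deterministically clonable. In almost every model, all deterministic encoders fail.*

In this instance the imitator tosses a fair coin to choose which of two sensors to ignore. Even a deterministic encoder chosen with knowledge of the model cannot replace the coin.

**Theorem 5.3.** *There is an LDAG with twelve binary context variables, all sensors, in which $P(y)$ is imitable but not clonable.*

The imitating policy still has the form (1), but its weights depend on the data and some are negative.

## 6 Conclusion

We characterized when preprocessing makes behavioral cloning correct under CSIs. Missing-at-random masks are as powerful as arbitrary finite encoders, and with visible contexts a linear program finds them. Under the conditions of Theorem 4.2, imitability, clonability and deterministic clonability coincide. In general all three differ. We have not characterized imitability outside the tree-like class, and our proof does not cover encoders with a continuum of outputs.

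## A Technical Proofs

### A.1 Proof of Theorem 3.3

We use response functions [1]. Let $\Omega$ have one coordinate $\omega_r\in\mathcal D_V$ for each row $r$ of each variable $V$. Given $\omega$, evaluate the variables in topological order, setting $V=\omega_r$ when its parents fall in row $r$. Let $Y_x(\omega)$ be the reward when $X$ is forced to equal $x$. Models correspond exactly to product measures on $\Omega$.

Omit one entry of each $\theta_r$, and call the remaining entries its *block* of parameters. Every expectation is a polynomial of degree at most one in each block. Degrees add under multiplication, so two factors of a nonzero such polynomial share no block. A similar observation is used in [9] to study independence under all product measures.

For functions $\lambda\ge0$, $f$ and $g$, put
$$B_\lambda(f,g)=\mathbb E[\lambda fg]-\frac{\mathbb E[\lambda f]\,\mathbb E[\lambda g]}{\mathbb E[\lambda]},$$
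with the fraction read as zero when $\mathbb E[\lambda]=0$. The fraction is $O(\mathbb E[\lambda])$, so $B_\lambda$ is continuous in the measure. When $\lambda$ is a function of $\mathbf Z$, define
$$\beta_y(\lambda)=\sum_xB_\lambda(\mathbf 1\{X=x\},\mathbf 1\{Y_x=y\}).$$
With $\lambda_t=q(t\mid\mathbf Z)$, we have
$$P(y)-P(y\mid do(\pi_q))=\sum_t\beta_y(\lambda_t).\tag{2}$$
Let $R_\sigma=\{\omega:\sigma\subseteq\mathbf Z(\omega)\}$, with indicator $\mathbf 1_\sigma$. Then $\sigma$ is admissible exactly when $\beta_y(\mathbf 1_\sigma)=0$ for all $y$ and all models.

We first show that the biases of different codes cannot cancel.

**Lemma A.1.** *Let $f,g$ and $\lambda_1,\dots,\lambda_m\ge0$ be functions on a finite product $\Omega_1\times\dots\times\Omega_n$. If $\sum_tB_{\lambda_t}(f,g)=0$ under every product measure, then each term is zero under every product measure.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. A superscript $a$ denotes the section at $\omega_n=a$. Taking a point mass in the last coordinate, the induction hypothesis gives $B_{\lambda_t^a}(f^a,g^a)=0$ for all $t$ and $a$.

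Write the measure as $\nu\otimes p$. By continuity we may assume that $\nu$ has full support. Put
$$L_t^a=\mathbb E_\nu[\lambda_t^a],\qquad F_t^a=\frac{\mathbb E_\nu[\lambda_t^af^a]}{L_t^a},\qquad G_t^a=\frac{\mathbb E_\nu[\lambda_t^ag^a]}{L_t^a},$$
$$D_t^{ab}=L_t^aL_t^b(F_t^a-F_t^b)(G_t^a-G_t^b).$$
Set $D_t^{ab}=0$ if either section of $\lambda_t$ vanishes identically. Whenever $\mathbb E[\lambda_t]>0$, the law of total covariance gives
$$B_{\lambda_t}(f,g)=\frac{\sum_{a<b}p_ap_bD_t^{ab}}{\sum_ap_aL_t^a}.$$
It remains to show that every $D_t^{ab}$ is zero.

Fix $a\ne b$, and keep only those $t$ for which both sections are nonzero. Let $\rho_t=L_t^b/L_t^a$. Taking $p$ supported on $\{a,b\}$, with $s=p_a/p_b$, gives
$$\sum_t\frac{D_t^{ab}/L_t^a}{s+\rho_t}=0\qquad\text{for all }s>0.$$
Group the indices by $\rho_t$, viewed as a rational function of $\nu$. For a dense set of $\nu$, different groups have different values of $\rho_t$, and hence different poles in $s$. So each group $\Gamma$ satisfies
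$$\sum_{t\in\Gamma}L_t^b(F_t^a-F_t^b)(G_t^a-G_t^b)=0.\tag{3}$$
By continuity, (3) holds for all $\nu$ of full support.

Write the common ratio of $\Gamma$ as $N^b/N^a$ in lowest terms. Then $L_t^a=N^aK_t$ and $L_t^b=N^bK_t$ for polynomials $K_t$. These factors do not vanish on the connected set of full-support measures, so we may take them positive there. Let $H$ be the set of coordinates whose blocks occur in $N^a$ or $N^b$, and let $H'=\{1,\dots,n-1\}\setminus H$. Each $K_t$ involves only $H'$. Evaluating at point masses gives nonnegative functions with
$$\lambda_t^a=\mu^a(\omega_H)\,\kappa_t(\omega_{H'}),\qquad\lambda_t^b=\mu^b(\omega_H)\,\kappa_t(\omega_{H'}).$$

Fix a full-support product measure on $H$, and define a function of $\omega_{H'}$ by
$$\tilde f=\frac{\mathbb E_H[\mu^af^a]}{\mathbb E_H[\mu^a]}-\frac{\mathbb E_H[\mu^bf^b]}{\mathbb E_H[\mu^b]}.$$
Define $\tilde g$ likewise. Then $F_t^a-F_t^b=\mathbb E[\kappa_t\tilde f]/\mathbb E[\kappa_t]$, and (3) becomes
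$$\sum_{t\in\Gamma}\frac{\mathbb E[\kappa_t\tilde f]\,\mathbb E[\kappa_t\tilde g]}{\mathbb E[\kappa_t]}=0.\tag{4}$$
By continuity this holds under all product measures on $H'$. At point masses it reads $(\sum_t\kappa_t)\tilde f\tilde g=0$. Since $\kappa_t\ge0$, each $\kappa_t\tilde f\tilde g$ vanishes identically. The terms of (4) are therefore $-B_{\kappa_t}(\tilde f,\tilde g)$. As $|H'|<n$, each is zero by induction. Hence $D_t^{ab}=0$. ∎

Let $\Delta$ be the vector with entries $\Delta_{xx'y}=\mathbf 1\{Y_x=y\}-\mathbf 1\{Y_{x'}=y\}$. For a bipartition $(I,J)$ of the rows, write $\omega*\omega'=(\omega_I,\omega'_J)$. Say that $(I,J)$ *splits* $\lambda$ if, for all $\omega$ and $\omega'$,
$$\lambda(\omega)\lambda(\omega')=\lambda(\omega*\omega')\lambda(\omega'*\omega),\tag{5}$$
$$\lambda(\omega)\lambda(\omega')>0\ \Longrightarrow\ X(\omega*\omega')=X(\omega)\ \text{ and }\ \Delta(\omega*\omega')=\Delta(\omega').\tag{6}$$
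For $\lambda=\mathbf 1_\sigma$, condition (5) says that $R_\sigma$ is closed under $*$.

**Lemma A.2.** *Let $\lambda_1,\dots,\lambda_m\ge0$ be functions of $\mathbf Z$ with $\sum_t\beta_y(\lambda_t)=0$ for all $y$ and all models. Then each $\lambda_t$ is split by some bipartition. Moreover, $\sigma$ is admissible if and only if $\mathbf 1_\sigma$ is split.*

*Proof.* Fix actions $a$ and $x\neq x'$. In any model, compose the mechanism of $X$ with the map that sends $a$ to $x$ and everything else to $x'$. This changes neither $\mathbf Z$ nor the potential outcomes of $Y$. The hypothesis for the modified model says that $\sum_tB_{\lambda_t}(\mathbf 1\{X=a\},\Delta_{xx'y})=0$ in the original one. By Lemma A.1, each term vanishes.

Fix $\lambda=\lambda_t\not\equiv0$. Let $f_0=g_0=1$. Let the other $f_i$ be the indicators $\mathbf 1\{X=a\}$, and the other $g_j$ the entries of $\Delta$. The polynomials $M_{ij}=\mathbb E[\lambda f_ig_j]$ satisfy $M_{ij}M_{00}=M_{i0}M_{0j}$.

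Write $M_{i0}=A_iA'_0$, where $A'_0=\gcd_iM_{i0}$. Then $A_0$ divides every $A_iM_{0j}$, and so divides $M_{0j}$. Thus $M_{ij}=A_iA'_j$ for polynomials $A'_j$. No block occurs in both some $A_i$ and some $A'_j$. Let $I$ be the rows whose blocks occur in the $A_i$, and let $J$ be the rest. Evaluating at point masses gives $\lambda f_ig_j=a_i(\omega_I)\,a'_j(\omega_J)$. The case $i=j=0$ gives (5). On the support of $\lambda$ we have $f_i=a_i/a_0$ and $g_j=a'_j/a'_0$, which gives (6).

Taking $m=1$ shows that admissible patterns are split. Conversely, suppose $\mathbf 1_\sigma$ is split. Then $R_\sigma$ is a product set on which $X$ depends only on $\omega_I$ and $\Delta$ only on $\omega_J$. So they are independent given $R_\sigma$. For any fixed $x'$,
$$\beta_y(\mathbf 1_\sigma)=\sum_xB_{\mathbf 1_\sigma}(\mathbf 1\{X=x\},\Delta_{xx'y})=0.\qquad∎$$

*Proof of Theorem 3.3.* Sufficiency follows from (2), since $\beta_y(w\mathbf 1_\sigma)=w\beta_y(\mathbf 1_\sigma)$.

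For necessity, let $q$ work in every model. Fix $\lambda=q(t\mid\cdot)$ and a bipartition that splits it. Order the sensors topologically as $Z_1,\dots,Z_n$, and build a decision tree by processing them in order. At a node with pattern $\rho$, branch on the current sensor if $\lambda$ restricted to the subcube of $\rho$ depends on it, and skip it otherwise. The leaves partition $\mathcal D_{\mathbf Z}$, and $\lambda$ is constant on each leaf.

We claim that $R_\rho$ is closed under $*$ at every node. This is clear at the root. Suppose it holds at a node $\rho$ that branches on $Z_i$. On that subcube, $\lambda$ is a function $\varphi(z_i,u)$ of $z_i$ and $u=(z_{i+1},\dots,z_n)$. Choose $a,b,u$ with $\varphi(a,u)>\varphi(b,u)$.

Let $\omega,\omega'\in R_\rho$ both have $Z_i=s$. Define $\Psi:\Omega\to\Omega$ coordinatewise:

- on rows of $Z_i$, send $s$ to $a$ and all other values to $b$;
- on rows of $Z_j$ with $j>i$, send everything to $u_j$;
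- leave the other rows unchanged.

The map $\Psi$ commutes with $*$. It changes neither $Z_1,\dots,Z_{i-1}$ nor the row used by $Z_i$. If $Z_i(\omega*\omega')\ne s$, then (5) applied to $\Psi\omega$ and $\Psi\omega'$ gives $\varphi(a,u)^2\le\varphi(b,u)\varphi(a,u)$. This is a contradiction, so the claim holds.

At a leaf $\sigma$ where $\lambda>0$, the indicator $\mathbf 1_\sigma$ thus satisfies (5) and inherits (6). So $\sigma$ is admissible. Hence each $q(t\mid\cdot)$ is a nonnegative combination of indicators of admissible patterns. Summing over $t$ gives a fractional partition, which is a partition if $q$ is deterministic. ∎

### A.2 Proof of Theorem 3.5

Write a parent configuration as $(\mathbf c,u)$, where $u$ lists the non-context parents.

**Lemma A.3.** *Applying a function to each non-context coordinate separately maps every row into a row. In particular, if $(\mathbf c,u)$ and $(\mathbf c',u')$ lie in one row of $V$, then:*

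- *(i) $(\mathbf c,v)$ and $(\mathbf c',v)$ lie in one row for every $v$;*
- *(ii) if $u_W\ne u'_W$, then $W\to V$ is absent from $\mathcal G(\mathbf c)$.*

*Consequently, any mechanism that uses only the non-context parents of $V$ in $\mathcal G(\mathbf c)$ can be implemented in context $\mathbf c$.*

*Proof.* Labels mention only context variables, so such a map sends adjacent configurations to adjacent or equal ones. Constant maps give (i). For (ii), send $u_W$ and $u'_W$ to arbitrary values $a$ and $b$, and make the other coordinates constant. Then vary $a$ while keeping $b$ fixed. By (ii), a mechanism as in the last statement is constant on the part of each row consistent with $\mathbf c$. ∎

**Lemma A.4.** *Let $\mathcal H$ be a subgraph of $\mathcal G$ in which $Y\in\mathbf{De}(X)$. Let $p$ be a path from $X$ to $Y$ in $\mathcal H_{\underline X}$ that is active given a set of sensors. Let $N$ be the first proper descendant of $X$ in $\mathcal H$ on $p$. Then $p$ enters $N$ by an edge $W\to N$ with $W\ne X$, and is directed from $N$ to $Y$. Every directed path from $X$ to $N$ meets $p$ only at its ends.*

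*Proof.* An edge from $N$ to its predecessor would contradict acyclicity or the choice of $N$. The predecessor is not $X$, because edges out of $X$ were removed. Colliders of $p$ are ancestors of sensors, so no descendant of $X$ is a collider. Hence $p$ stays directed after $N$. The last statement follows from acyclicity. ∎

**Lemma A.5.** *Let $\mathbf C\subseteq\mathbf Z$. The subcube of an admissible pattern can be partitioned into patterns whose restrictions to $\mathbf C$ are backdoor patterns.*

*Proof.* Let $\sigma$ be admissible, with domain $\mathbf Q$ and context part $\tau$. We use induction on $|\mathbf C\setminus\mathbf Q|$. Fix a bipartition that splits $\mathbf 1_\sigma$, and a topological order in which all non-descendants of $X$ precede $X$. Put $\Phi=(X,\Delta)$ on $R_\sigma$ and $\Phi=\bot$ elsewhere. By (5) and (6),
$$\Phi(\omega)=\Phi(\omega')\ne\bot\ \Longrightarrow\ \Phi(\omega*\omega')=\Phi(\omega).\tag{7}$$
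Call a row *live* if $\Phi$ depends on its coordinate. Call a variable live if it has a live row.

**Case 1: some variable in $\mathbf C\setminus\mathbf Q$ is live.** Let $C$ be the first one. Choose $\xi,\xi'$ that differ in one row of $C$ and satisfy $\bot\ne\Phi(\xi)\ne\Phi(\xi')$. Put $a=C(\xi)$ and $b=C(\xi')$. Let $e$ list the values under $\xi$ of the variables before $C$. For $s\in\mathcal D_C$, define $\Psi$ coordinatewise:

- leave the rows of variables before $C$ unchanged;
- on rows of $C$, send $s$ to $a$ and all other values to $b$;
- set each row $r$ of a later variable to $\xi_{r^\circ}$, where $r^\circ$ results from $r$ by fixing the non-context parents before $C$ at $e$.

The row $r^\circ$ is well defined by Lemma A.3.

We claim that, for $\eta\in R_\sigma$, the value $\Phi(\Psi\eta)$ is $\Phi(\xi)$ if $C(\eta)=s$, and $\Phi(\xi')$ otherwise. In $\Psi\eta$, overwrite all rows of each variable up to and including $C$ by the value that the variable takes. This preserves $\Phi$. Next reset the variables of $\mathbf C\setminus\mathbf Q$ before $C$ to $e$. They are not live, so this also preserves $\Phi$. All variables of $\mathbf C\cup\mathbf Q$ before $C$ now agree with $e$, and later variables treat the other earlier ones as if they did. The later variables therefore behave as under $\xi$ or $\xi'$ respectively, with or without an intervention on $X$. This proves the claim.

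Let $\omega,\omega'\in R_\sigma$ both have $C=s$. By the claim and (7), $\Phi(\Psi(\omega*\omega'))=\Phi(\xi)$, so $C(\omega*\omega')=s$. Hence every pattern $\sigma\cup\{C=s\}$ is split, and thus admissible. Apply the induction hypothesis to these patterns.

**Case 2: no variable in $\mathbf C\setminus\mathbf Q$ is live.** If $Y\notin\mathbf{De}(X)$ in $\mathcal G(\mathbf c)$ for every completion $\mathbf c$ of $\tau$, partition by the completions. Otherwise fix a completion $\mathbf c$ with $Y\in\mathbf{De}(X)$ in $\mathcal G(\mathbf c)$. We show that $\tau$ is a backdoor pattern with witness $\mathbf Q\setminus\mathbf C$.

Let $\mathcal H$ be $\mathcal G(\mathbf c)$ without the edges out of $\mathbf C\cup\mathbf Q$, and let $\mathbf A=\mathbf{An}_{\mathcal H}(\{Y\}\cup\mathbf Q)$. The mechanisms used below exist by Lemma A.3.

*Every $V\in\mathbf A$ is live.* Take a shortest directed path in $\mathcal H$ from $V$ to $\mathbf Q\cup\{X,Y\}$. Let it relay a bit fixed by the mechanism of $V$, and make the other variables constant in agreement with $\sigma$ and $\mathbf c$. If the path ends in $\mathbf Q$ or at $X$, the bit can control membership in $R_\sigma$ or the value of $X$. If it ends at $Y$, let $N$ be its first descendant of $X$. Relay $\mathbf 1\{X=x\}$ to $N$ along a second directed path, and let $N$ pass on the conjunction of the two bits. The bit of $V$ then controls whether $\Delta=0$.

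*Every live row is consistent with every completion $\mathbf c'$ of $\tau$,* in the sense that it contains a configuration consistent with $\mathbf c'$. Setting all rows of $\mathbf C\setminus\mathbf Q$ to $\mathbf c'$ preserves $\Phi$. After this change, evaluation uses only rows consistent with $\mathbf c'$ until $\sigma$ is violated, and a violation forces $\Phi=\bot$. So no other row affects $\Phi$.

By these two facts and Lemma A.3(i), the row used by any $V\in\mathbf A$ does not depend on the completion of $\tau$. Hence $\mathbf A$ is ancestral in $\mathcal G(\tau)$. On $\mathbf A$, that graph differs from $\mathcal H$ only in edges out of $\mathbf Q$.

Suppose some path from $X$ to $Y$ in $\mathcal G(\tau)_{\underline X}$ is active given $\mathbf Q$. It lies in $\mathbf A$ and is also active in $\mathcal H_{\underline X}$. Take $W\to N$ from Lemma A.4. Then $X$ and $W$ are d-connected given $\mathbf Q$ in the subgraph of $\mathcal H$ on $\mathbf A$ minus the proper descendants of $X$.

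Meek [8] proved that every DAG, with any finite domains of size at least two, has a parametrization in which all d-connected variables are conditionally dependent. Take one for this subgraph. The vertices of $\mathbf Q$ have no children there, so we may relabel their values to obtain
$$\operatorname{Cov}(\mathbf 1\{X=x\},\mathbf 1\{W=w\}\mid\sigma)\ne0$$
for some $x$ and $w$. Make $\mathbf C\setminus\mathbf Q$ constant at $\mathbf c$. Using a conjunction at $N$ as before, arrange that $Y=y$ exactly when $X=x$ and $W=w$. Then $\beta_y(\mathbf 1_\sigma)$ is $P(\sigma)$ times this covariance, which contradicts admissibility. ∎

*Proof of Theorem 3.5.* Sufficiency is the CSI-separation argument of [2]. On assignments extending $\tau$, with or without an intervention on $X$, the model agrees with a Bayesian network on $\mathcal G(\tau)$. Rule 3 or Rule 2 of do-calculus [12] then shows that a backdoor pattern extended by any value of its witness is admissible. Giving each extension weight $w_\tau$ yields a fractional partition of $\mathcal D_{\mathbf Z}$.

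For necessity, refine the fractional partition of Theorem 3.3 by Lemma A.5. Fix one value of $\mathbf Z\setminus\mathbf C$, keep the patterns consistent with it, and restrict them to $\mathbf C$. This is a fractional partition of $\mathcal D_{\mathbf C}$ into backdoor patterns. Both constructions take partitions to partitions. ∎

### A.3 Proof of Theorem 4.2

The implications (d)⇒(a)⇒(b) are immediate. Let $\mathbf c$ be a complete context, with restriction $\mathbf c_0$ to $\mathbf C_0$. The part of the row of $(\mathbf c,u)$ consistent with $\mathbf c_0$ is a subcube. By Lemma A.3, its fixed coordinates do not depend on $u$. Outside $\mathbf C_0$, they are exactly the parents in $\mathcal G(\mathbf c)$. This gives:

**(P)** Two configurations of $\mathbf{Pa}(V)$ consistent with $\mathbf c_0$, one of which is consistent with $\mathbf c$, lie in one row if and only if they agree on $\mathbf{Pa}_{\mathcal G(\mathbf c)}(V)$.

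**(c)⇒(d).** Let $\mathbf A_{\mathbf c}=\mathbf{An}_{\mathcal G(\mathbf c)}(\{X,Y\}\cup\mathbf C_0)$, and let $\tau_{\mathbf c}$ be the restriction of $\mathbf c$ to $\mathbf A_{\mathbf c}\cap\mathbf C$. Suppose $\mathbf c'$ extends $\tau_{\mathbf c}$. By (P), each $V\in\mathbf A_{\mathbf c}$ uses the same rows under $\mathbf c$ and $\mathbf c'$, and so has the same parents outside $\mathbf C_0$. Thus $\mathbf A_{\mathbf c'}=\mathbf A_{\mathbf c}$, and the patterns $\tau_{\mathbf c}$ partition $\mathcal D_{\mathbf C}$.

It also follows that $\mathbf A_{\mathbf c}$ is ancestral in $\mathcal G(\tau_{\mathbf c})$. On this set, that graph differs from $\mathcal G(\mathbf c)$ only in edges out of $\mathbf C_0\subseteq\mathbf Z_{\mathbf c}$. So (c) makes $\tau_{\mathbf c}$ a backdoor pattern with witness $\mathbf Z_{\mathbf c}\setminus\mathbf C$. The mask from Theorem 3.5 is the encoder in (d).

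**(b)⇒(c).** Suppose (c) fails at $\mathbf c$. Let $p$ be an active path, with $k$ colliders and hence $k+1$ forks. Take $N$ and a directed path $d$ from $X$ to $N$ as in Lemma A.4.

Put $\mathbf A=\mathbf A_{\mathbf c}\setminus\mathbf C_0$. The interior non-colliders of $p$ lie in $\mathbf A_{\mathbf c}\setminus\mathbf Z_{\mathbf c}$, so they are not sensors. The colliders therefore have non-context parents. Hence $p$ and $d$ lie in $\mathbf A$. Every vertex of $\mathbf A$ has a directed path to $Y$ within $\mathbf A$.

Call the interior non-colliders of $p$ and the interior vertices of $d$ *carriers*. Name three values of each carrier $0$, $1$ and *fail*. Call the other vertices of $\mathbf A\setminus\{X,Y\}$ *monitors*. Name two values of each monitor *ok* and *fail*, where *ok* agrees with $\mathbf c$ for a context variable. Make the variables outside $\mathbf A$ constant, with $\mathbf C_0=\mathbf c_0$.

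A vertex of $\mathbf A$ is *alarmed* if one of its parents in $\mathcal G(\mathbf c)$ is a monitor that is not *ok*, or a carrier outside $\{0,1\}$. Alarmed carriers and monitors output *fail*. An alarmed $X$ or $Y$ outputs a fresh fair bit. A vertex that is not alarmed acts as follows:

- a fork of $p$ outputs a fresh fair bit;
- any other carrier, $X$ or $Y$ outputs the sum modulo 2 of its parents along $p$ and $d$, reading any further values of $X$ as $0$;
- a collider of $p$ outputs *ok* if its two neighbors on $p$ agree, and *fail* otherwise;
- any other monitor outputs *ok*.

These mechanisms respect the rows. Indeed, consider the configurations consistent with $\mathbf c_0$. By (P), those that agree with $\mathbf c$ on the context parents in $\mathcal G(\mathbf c)$ share a row only with configurations having the same values on all parents in $\mathcal G(\mathbf c)$. All the others are alarmed and receive one distribution. Rows inconsistent with $\mathbf c_0$ are filled arbitrarily.

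Draw the bits of the forks in advance. Under any policy, flipping all of them preserves the alarms, the monitors, the sensors, $X$ and the interior of $d$. It flips every carrier on $p$ that holds a bit, and it flips $Y$ unless $Y$ is alarmed. Hence $P(Y=0\mid do(\pi))=1/2$.

Under the expert, the fork bits all agree with probability $2^{-k}$. Then no vertex is alarmed and $Y=0$. Otherwise some collider fails, and the failure propagates until it alarms $X$ or $Y$. If $Y$ is alarmed, it is fair. If only $X$ is, then $Y$ is the sum of the fresh bit $X$ and a fork bit, and is again fair. Hence $P(Y=0)=1/2+2^{-k-1}$.

The gap is uniform over policies, so it survives a small perturbation to a strictly positive model. This contradicts (b). ∎

### A.4 Proofs for Section 5

*Proof of Proposition 5.1.* The following are backdoor patterns:

- $E=1$, which removes every edge $C_i\to Y$;
- $(E=0,\mathbf c)$ for $\mathbf c\notin K$, which removes $U_k\to Y$;
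- $E=0$ together with a line in $K$, whose free variable becomes an unconditioned collider without children.

Theorem 3.5 gives sufficiency.

Conversely, let $\tau$ be a backdoor pattern consistent with $(E=0,\mathbf c)$ for some $\mathbf c\in K$. Then $\mathcal G(\tau)$ contains $X\to Y$ and $U_k\to Y$, so $\tau$ must leave some $C_j$ free. Take the least such $j$. The path
$$X\leftarrow U_0\to\cdots\leftarrow U_{j-1}\to C_j\to Y$$
is active unless its last edge is absent. Hence, at $E=0$, the row of $Y$ is constant along every line in direction $j$ consistent with $\tau$. Each such line lies in $K$, because the rows at a point outside $K$ contain no other context. So the part of $\tau$ with $E=0$ is a disjoint union of lines in $K$. Transfer the weight of $\tau$ to these lines. ∎

*Proof of Theorem 5.2.* Let the three values of $C_1$ be the three ways to split $\{1,2,3,4\}$ into two pairs. Let $(C_2,\dots,C_5)$ range over $\{0,1\}^4$, with unit vectors $e_i$. Take
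$$K=\{(j,e_i):\text{all }j,i\}\ \cup\ \{(j,e_i+e_{i'}):\{i,i'\}\text{ is a pair of }j\}.$$
The lines in $K$ are the four lines $\{(\cdot,e_i)\}$ and the twelve edges joining $(j,e_i)$ to $(j,e_i+e_{i'})$.

If line $\{(\cdot,e_i)\}$ has weight $t_i$, then the edge at $(j,e_i)$ must have weight $1-t_i$. The point $(j,e_i+e_{i'})$ then requires $t_i+t_{i'}=1$. These equations, over all pairs, have the unique solution $t_i=1/2$. By Proposition 5.1, $P(y)$ is clonable but not deterministically clonable.

Up to renaming codes, there are finitely many deterministic encoders. For each, the bias (2) is, for some $y$, continuous and not identically zero. It is a rational function on strictly positive models, so it vanishes only on a null set. ∎

*Proof of Theorem 5.3.* Take $k=11$ binary coordinates. Call $(c_1,c_2)$ the *prefix* and the last eight coordinates the *tail*, arranged in a cycle. Assign the tail positions $0,2,4,6$ to the four prefixes $\alpha\in\{0,1\}^2$.

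For each $\alpha$, define a path $\gamma_\alpha$ from $\mathbf 0$ to $\mathbf 1$ that sets one coordinate to 1 at each step. Tail coordinates are set in cyclic order, starting from the position assigned to $\alpha$. The path sets, in turn:

1. one tail coordinate;
2. the prefix coordinates in which $\alpha$ is 1;
3. tail coordinates until three or four are set, whichever makes the total number of ones odd, reaching a point $v_\alpha$;
4. the coordinate $c_3$, reaching a point $v'_\alpha$;
5. tail coordinates until seven are set;
6. the remaining prefix coordinates, and then the last tail coordinate.

Let $\ell_\alpha$ be $v_\alpha$ with $c_1$ flipped, and let $\ell'_\alpha$ be $v'_\alpha$ with $c_2$ flipped. Let $K$ consist of the four paths and these eight points.

*Not clonable.* Apart from $\mathbf 0$ and $\mathbf 1$, points belonging to different $\alpha$ have tails that are proper cyclic intervals starting at least two positions apart. Such points are at Hamming distance at least two. Points of $\gamma_\alpha$ with two to five tail ones have prefix $\alpha$. It follows that $v_\alpha$ is the only neighbor of $\ell_\alpha$ in $K$, and that the edges $v_\alpha v'_\alpha$ are the only edges of $K$ in direction 3.

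A fractional partition into edges must give weight 1 to $\ell_\alpha v_\alpha$, and hence weight 0 to $v_\alpha v'_\alpha$. It therefore restricts to a fractional partition of $K\cap\{c_3=0\}$. Every edge has one endpoint of each parity, so this set must have even size. Its size is $1+\sum_\alpha|v_\alpha|+4$, where $|v_\alpha|$ is the odd number of ones in $v_\alpha$. This is odd, so Proposition 5.1 rules out cloning.

*Imitable.* Let $p_\alpha=P((C_1,C_2)=\alpha)$. Number the edges of $\gamma_\alpha$ from 1 to 11, so that $v_\alpha v'_\alpha$ has an even number. Assign the following weights.

| Edge | Weight |
|---|---|
| odd-numbered edge of $\gamma_\alpha$ | $p_\alpha$ |
| $v_\alpha v'_\alpha$ | $-p_\alpha$ |
| any other even-numbered edge of $\gamma_\alpha$ | $1-p_\alpha$ |
| $\ell_\alpha v_\alpha$ and $\ell'_\alpha v'_\alpha$ | $1$ |

The weights at each point of $K$ sum to one. At $\mathbf 0$ and $\mathbf 1$ this uses $\sum_\alpha p_\alpha=1$. Regard the edges as patterns with $E=0$. Give weight 1 to the pattern $E=1$ and to each $(E=0,\mathbf c)$ with $\mathbf c\notin K$. All these patterns are admissible. Define $\pi$ by (1) where $P(\mathbf z)>0$, and arbitrarily elsewhere. Then $\sum_x\pi(x\mid\mathbf z)=1$.

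For an edge $\sigma$ in direction $j$, d-separation gives $P(x\mid\sigma)=P(x\mid c_1,\dots,c_{j-1})$. Negative weights occur only at $v_\alpha$ and $v'_\alpha$. There,
$$\pi(x\mid E=0,v_\alpha)\ \ge\ P(x)-p_\alpha P(x\mid\alpha)\ \ge\ 0,$$
$$\pi(x\mid E=0,v'_\alpha)\ \ge\ P(x\mid C_1=\alpha_1)-p_\alpha P(x\mid\alpha)\ \ge\ 0,$$
because $p_\alpha P(x\mid\alpha)=P(x,\alpha)$. So $\pi$ is a policy, and it is determined by the observational distribution. Finally, by admissibility,
$$P(y\mid do(\pi))=\sum_{\sigma:\,P(\sigma)>0}w_\sigma P(\sigma)\sum_xP(x\mid\sigma)P(y\mid do(x),\sigma)=\sum_\sigma w_\sigma P(y,\sigma)=P(y).\qquad∎$$
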